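# EXACT MINIMAX RISKS IN SEMIPARAMETRIC DECONVOLUTION WITH UNKNOWN NOISE VARIANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal with density $g$ is observed in centered Gaussian noise of unknown variance $\sigma^2$. Matias [8] showed that, over classes of regular densities, the minimax risks for $\sigma^2$ and for $g(x_0)$ are at least a constant over $\log n$. We determine both risks up to a factor $1+o(1)$. The density is Hölder of any order $\beta>0$. It is either supported in a given interval, or has a log-Laplace transform below a given superlinear and subquadratic function. The risks are equivalent to $K_1\delta_n$ and $K_2\delta_n^{\min(\beta/2,1)}$, where $\delta_n\gg1/\log n$ is computed from the tail condition. For bounded signals, the constants involve the area of a circular segment. At every order of regularity, the risk for $g(x_0)$ is of larger order than with a known variance. We also obtain the exact pointwise and integrated risks for supersmooth densities.

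**Mathematics Subject Classification.** 62G05, 62G07, 62C20.

**Keywords and phrases:** Deconvolution, variance estimation, exact minimax constant, orthogonal polynomials, logarithmic potential.

## 1. INTRODUCTION

We observe $n$ independent copies of $Y=X+\sigma Z$. The signal $X$ has an unknown density $g$, and $Z$ is standard Gaussian and independent of $X$. For an integer $m\ge0$ and $0<\alpha\le1$, put $\beta=m+\alpha$ and
$$[f]=\sup_{x\ne y}\frac{|f^{(m)}(x)-f^{(m)}(y)|}{|x-y|^\alpha},\qquad \mathcal C_{m,\alpha,L}=\{g\text{ density of class }C^m\text{ on }\mathbb R:\ [g]\le L\}.$$
If $\sigma$ is known, the minimax rate for $g(x_0)$ over this class is $(\log n)^{-\beta/2}$ (Fan [4]). Supersmooth densities can be estimated faster (Pensky and Vidakovic [13]).

If $\sigma$ is unknown, the model is identifiable on the set $\mathcal G$ of densities without Gaussian component. Matias [8, Theorems 2.1 and 2.2] proved the lower bound $c/\log n$ for the root mean square risks of $\sigma^2$ and $g(x_0)$, and applied it to Hölder and supersmooth subclasses of $\mathcal G$. For upper bounds, she introduced the subsets
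$$\mathcal L_v=\{g\text{ density}:\ |\Lambda_g(t)|\le\psi(t)\text{ for all }t\neq0\},\qquad \Lambda_g(t)=\log\int e^{tx}g(x)\,dx,\quad\psi(t)=t^2v(|t|),$$
where $v$ is positive and vanishes at infinity. On $\mathcal L_v$ she estimated $\sigma^2$ at the rate $v(c\sqrt{\log n})$. She gave no upper bound for $g(x_0)$, noted that her lower bound does not cover compactly supported signals, and suggested that the integrated risk deteriorates too.

Later work follows two lines. Butucea and Matias [1] and Meister [9] identify $\sigma$ through a lower bound on the modulus of the Fourier transform $g^*$ at high frequencies. They obtain optimal rates under this condition, and [1] has exact constants in some cases. The condition excludes, for instance, the triangular density. The second line concerns bounded signals. Kotekal [6] proved that the minimax rate for $\sigma^2$ is then $\log\log n/\log n$, and Kim and Sen [5] reach this rate with a neighborhood estimator. Nguyen, Le, Bariletto and Ho [12] also find the rate for the law of $X$ in Wasserstein distance. These results for bounded signals hold up to constants and do not give the minimax risk for $g(x_0)$.

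We find asymptotic equivalents of both minimax risks over $\mathcal C_{m,\alpha,L}\cap\mathcal L_v$. To our knowledge, all the constants are new, and so are the rates for $g(x_0)$ and, for unbounded signals, the rates for $\sigma^2$.

We write $s=\sigma^2$, and $\varphi_s$ is the centered Gaussian density of variance $s$. We fix $S=[s_-,s_+]$ with $0<s_-<s_+<\infty$, and set $\mathcal F=\mathcal C_{m,\alpha,L}\cap\mathcal L_v$. The minimax risk of a functional $T=T(s,g)$ is
$$\mathcal R_n(T)=\inf_{\hat T_n}\ \sup_{s\in S,\ g\in\mathcal F}\big[\mathbb E_{s,g}(\hat T_n-T)^2\big]^{1/2}.$$
Since $\Lambda_g(t)+\Lambda_g(-t)\ge0$, the absolute value in the definition of $\mathcal L_v$ can be dropped. In particular, $\mathcal F$ is convex.

Section 2 states the lower bounds, and Section 3 gives estimators that attain them. Section 4 contains examples and the supersmooth case. All proofs are in Section 5.

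## 2. LOWER BOUNDS

**Assumption 1.** *The function $v$ tends to zero at infinity, and one of the following holds.*

- (B) *$v(t)=M/t$, so that $\mathcal L_v$ is the set of densities supported in $[-M,M]$.*
- (U) *$tv(t)\to\infty$ as $t\to\infty$, and $\inf_{t>0}tv(t)>0$.*

**Assumption 2.** *The set $\mathcal F$ contains a density $g_\star$ with $[g_\star]<L$.*

No monotonicity or regular variation of $v$ is required. Assumption 2 says that $L$ exceeds the threshold below which $\mathcal F$ is empty. Throughout, $x_0$ is a fixed real number, with $|x_0|<M$ in case (B).

We first define the rate. Let
$$R(u)=\inf_{t>0}\frac{\psi(t)+u}{t},\qquad D(N)=\min_{0<u\le N}\frac{R(u)^2}{2u}.$$
The function $R$ is concave, nondecreasing and bounded away from zero. Taking for $t$ a large multiple of $\sqrt u$ shows that $R(u)=o(\sqrt u)$. Hence $D$ is continuous and nonincreasing, tends to zero, and satisfies
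$$D(N)\ge c/N,\qquad D(N)/\lambda\le D(\lambda N)\le D(N)\quad(\lambda\ge1).\tag{1}$$
For $n\ge2$, define $N_n$ and $\delta_n$ by
$$\delta_n=D(N_n),\qquad \delta_n^{\,N_n}=1/n.\tag{2}$$
Then $N_n\to\infty$, $\delta_n\to0$ and $N_n=o(\log n)$. By (1), $\delta_n\log n\to\infty$. In case (B), $\delta_n=M^2/(2N_n)\sim\frac{M^2}{2}\frac{\log\log n}{\log n}$.

We now define the constants. Let $b(g)=\sup\{|x|:g(x)>0\}$ and $a=\inf_{g\in\mathcal F}b(g)$. Put
$$\vartheta(b)=\frac4{\pi M^2}\int_b^M\sqrt{M^2-x^2}\,dx\quad\text{in case (B)},\qquad\vartheta\equiv1\quad\text{in case (U)}.$$
In case (B), $\vartheta(b)$ is the proportion of the centered disc of radius $M$ that lies outside the strip $|x|\le b$. With $c_{0,\alpha}=1$ and $c_{1,\alpha}=2^{\alpha-1}/(1+\alpha)$, set
$$\gamma=\min(\beta/2,1),\qquad K_1=\frac{\vartheta(a)}2,\qquad
K_2=\begin{cases}\frac12\,c_{m,\alpha}\,L\,\mathbb E|Z|^\beta\ \vartheta(a\vee|x_0|)^{\beta/2}&\text{if }m\le1,\\[4pt] \frac14\sup_{g\in\mathcal F}\vartheta(b(g))\,|g''(x_0)|&\text{if }m\ge2.\end{cases}$$

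**Theorem 2.1.** *Under Assumptions 1 and 2,*
$$\liminf_{n\to\infty}\delta_n^{-1}\,\mathcal R_n(\sigma^2)\ge K_1>0.$$

**Theorem 2.2.** *Under Assumptions 1 and 2,*
$$\liminf_{n\to\infty}\delta_n^{-\gamma}\,\mathcal R_n(g(x_0))\ge K_2>0.$$

These bounds are of larger order than $1/\log n$, and they hold on subsets of the class $\mathcal C_{m,\alpha,L}\cap\mathcal G$ of [8, Example 4.1].

As in [8], we move part of the noise into the signal and truncate the result. We then correct the truncated density so as to restore about $N_n$ moments. Moment matching for Gaussian mixtures is used in [2, 6, 16]. Our correction comes from a restricted range inequality of Mhaskar–Saff type [11]. It is exponentially small, so it costs nothing in the constants.

Some quantitative restriction such as $\mathcal L_v$ is necessary, for a reason that goes back to Donoho [3]. Take a compactly supported $g\in\mathcal C_{m,\alpha,L}$ with $g(x_0)=0$. Let $d=s_+-s_-$, and let $\mu_B$ be $\varphi_d$ conditioned on $[-B,B]$. For fixed $n$, the laws of the sample under $(s_+,g)$ and $(s_-,g*\mu_B)$ merge as $B\to\infty$, while $g*\mu_B(x_0)\to g*\varphi_d(x_0)>0$. So neither risk tends to zero over the whole of $\mathcal C_{m,\alpha,L}\cap\mathcal G$.

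## 3. ESTIMATION OF THE NOISE VARIANCE AND OF THE DENSITY

We use the first $N_n$ empirical moments. For finite mixtures, the estimation of $\sigma^2$ from moment matrices is due to Lindsay [7]; see also Wu and Yang [16]. Let $\tau_j=j^{j/2}n^{-1/2}\exp\sqrt{N_n\log n}$ and
$$\hat\Theta_n=\Big\{(s,g)\in S\times\mathcal F:\ \Big|\frac1n\sum_{i=1}^nY_i^j-\mathbb E_{s,g}Y^j\Big|<\tau_j\ \text{ for }1\le j\le N_n\Big\}.$$
For $T=\sigma^2$ or $T=g(x_0)$, define
$$\hat T_n=\frac12\Big(\sup_{\hat\Theta_n}T+\inf_{\hat\Theta_n}T\Big),$$
with $\hat T_n=0$ if $\hat\Theta_n$ is empty. The inequalities defining $\hat\Theta_n$ are strict, so the supremum and the infimum are semicontinuous, hence measurable, functions of the data. Denote the two estimators by $\hat\sigma_n^2$ and $\hat g_n(x_0)$. They depend on the class $\mathcal F$; we do not study adaptation or computation.

**Theorem 3.1.** *Under Assumptions 1 and 2,*
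$$\sup_{S\times\mathcal F}\big[\mathbb E_{s,g}(\hat\sigma_n^2-s)^2\big]^{1/2}\le(K_1+o(1))\,\delta_n,\qquad \sup_{S\times\mathcal F}\big[\mathbb E_{s,g}(\hat g_n(x_0)-g(x_0))^2\big]^{1/2}\le(K_2+o(1))\,\delta_n^\gamma .$$
*Consequently,*
$$\mathcal R_n(\sigma^2)\sim K_1\delta_n\qquad\text{and}\qquad\mathcal R_n(g(x_0))\sim K_2\,\delta_n^{\min(\beta/2,1)}.$$

The bound $c/\log n$ exceeds Fan's rate only when $\beta>2$. The next result shows that, on $\mathcal F$, not knowing the variance changes the rate for every $\beta>0$. (For the gain due to compact support when the noise is known, see Meister [10].)

**Proposition 3.2.** *Under Assumptions 1 and 2, if $\sigma^2$ is known, the minimax risk for $g(x_0)$ over $\mathcal F$ is $o(\delta_n^{\beta/2})$, and hence $o(\mathcal R_n(g(x_0)))$.*

## 4. EXAMPLES

**Example 4.1.** Consider the densities that are $L$-Lipschitz on $\mathbb R$ and vanish outside $[-M,M]$, where $LM^2>1$. The narrowest one is triangular, so $a=L^{-1/2}$. We obtain
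$$\mathcal R_n(\sigma^2)\sim\frac1\pi\,\frac{\log\log n}{\log n}\int_a^M\sqrt{M^2-x^2}\,dx,\qquad
\mathcal R_n(g(x_0))\sim\frac L\pi\Big(\frac{\log\log n}{\log n}\int_{a\vee|x_0|}^M\sqrt{M^2-x^2}\,dx\Big)^{1/2}.$$

**Example 4.2.** In case (U), suppose that $\psi(t)\sim(\varrho t)^q/q$ at infinity, with $1<q<2$. Let $p=q/(q-1)$, which is the exponent of the tails of $X$. Then $R(u)\sim\varrho(pu)^{1/p}$, and
$$\delta_n\sim\frac{\varrho^2p^{2/p}}2\Big(\frac{(1-2/p)\log\log n}{\log n}\Big)^{1-2/p}.$$
The exponent $1-2/p=(2-q)/q$ lies strictly between the exponents $(2-q)/2$ and $1$ of the upper and lower bounds of [8]. If instead $v(t)\sim1/\log t$, then $\delta_n\sim4/\log\log n$.

We turn to the supersmooth classes of [8, Example 4.2], where the question of the integrated risk was raised. For positive $a_1,a_2,\nu$, put
$$\|g\|_\circ^2=\int|g^*(t)|^2(1+t^2)^{a_1}e^{2a_2|t|^\nu}dt,\qquad\mathcal F'=\{g\in\mathcal L_v:\|g\|_\circ\le L\}.$$

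**Theorem 4.3.** *Suppose that Assumption 1 holds in case (U), and that $\liminf_{t\to\infty}\psi(t)/t^q>0$ for some $q>\max(1,\nu)$. Suppose that $\mathcal F'$ contains a density $g_\star$ with $\|g_\star\|_\circ<L$. Then, with $\mathcal F'$ in place of $\mathcal F$,*
$$\frac{\mathcal R_n(\sigma^2)}{\delta_n}\to\frac12,\qquad\frac{\mathcal R_n(g(x_0))}{\delta_n}\to\frac14\sup_{\mathcal F'}|g''(x_0)|,\qquad\frac1{\delta_n}\inf_{\hat g_n}\sup_{S\times\mathcal F'}\big[\mathbb E_{s,g}\|\hat g_n-g\|_2^2\big]^{1/2}\to\frac14\sup_{\mathcal F'}\|g''\|_2.$$

## 5. PROOFS

The letters $c,C$ denote positive constants that do not depend on $n$.

On a unit interval, any $g\in\mathcal C_{m,\alpha,L}$ is within $L$ of its Taylor polynomial, which is therefore bounded in $L^1$. Hence $g,\dots,g^{(m)}$ are bounded uniformly over the class, and the class is uniformly $\alpha$-Hölder. Uniformly over the class and over $0<d\le1$,
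$$\begin{aligned}|g*\varphi_d(x_0)-g(x_0)|&\le c_{m,\alpha}L\,\mathbb E|Z|^\beta d^{\beta/2}&&\text{if }m\le1,\\ g*\varphi_d(x_0)-g(x_0)&=\tfrac d2\,g''(x_0)+O(d^{1+\alpha/2})&&\text{if }m\ge2.\end{aligned}\tag{3}$$
For $m=1$, this follows from $g(x_0+z)+g(x_0-z)-2g(x_0)=\int_0^z(g'(x_0+r)-g'(x_0-r))\,dr$. The case $m=0$ is immediate, and the case $m\ge2$ is Taylor's formula.

For $b\ge0$ and $\kappa>0$, let $Q_{b,\kappa}(x)=(|x|-b)_+^2/(2\kappa)$. For $A>b$ and any real $\zeta$, parity and an integration by parts give
$$\int_{-A}^AQ_{b,\kappa}'(x)\,\frac{x+\zeta}{\sqrt{A^2-x^2}}\,dx=\frac2\kappa\int_b^A\sqrt{A^2-x^2}\,dx.\tag{4}$$

### Proof of Theorems 2.1 and 2.2

Call a density $g$ *interior* if it has compact support, $[g]<L$, and $\Lambda_g\le\theta\psi$ for some $\theta<1$. In case (B), the last condition means $b(g)<M$. We use two lemmas, proved below.

**Lemma 5.1.** *Let $g$ be interior and $0<\lambda<\vartheta(b(g))$. For large $n$ there are $d\in[\lambda\delta_n,\delta_n]$ and $g_0,g_1\in\mathcal F$, depending on $n$, such that*
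$$\|g_0-g\|_\infty+\|g_1-g*\varphi_d\|_\infty=o(\delta_n),$$
*and such that the total variation distance between the laws of the sample under $(s_-+d,g_0)$ and $(s_-,g_1)$ tends to zero.*

**Lemma 5.2.** *The constants $K_1$ and $K_2$ are positive. Moreover, let $\eta>0$.*

*(i) If $g\in\mathcal F$ and $\vartheta(b(g))>0$, there is an interior $\tilde g$ with $\vartheta(b(\tilde g))\ge\vartheta(b(g))-\eta$ and, if $m\ge2$, $|\tilde g''(x_0)-g''(x_0)|\le\eta$.*

*(ii) If $m\le1$, there is an interior $\tilde g$ with $\vartheta(b(\tilde g))\ge\vartheta(a\vee|x_0|)-\eta$, such that $\tilde g(x)-c_{m,\alpha}L'|x-x_0|^\beta$ is affine near $x_0$ for some $L'\ge L-\eta$.*

Suppose that a functional takes the values $T_0,T_1$ at two parameters whose sample laws are at total variation distance $\mathrm{TV}$. Integrate the inequality $|\hat T-T_0|^2+|\hat T-T_1|^2\ge|T_0-T_1|^2/2$ against the smaller of the two likelihoods. This gives
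$$\max_{i=0,1}\mathbb E_i|\hat T-T_i|^2\ge\tfrac14|T_0-T_1|^2(1-\mathrm{TV}).\tag{5}$$
Apply (5) to the pairs of Lemma 5.1. For every interior $g$, we get $\liminf\mathcal R_n(\sigma^2)/\delta_n\ge\vartheta(b(g))/2$. If $m\ge2$, we also get, by (3),
$$\liminf\mathcal R_n(g(x_0))/\delta_n\ge\vartheta(b(g))\,|g''(x_0)|/4.$$
Lemma 5.2(i) now gives Theorem 2.1, and Theorem 2.2 for $m\ge2$.

If $m\le1$, the density of Lemma 5.2(ii) satisfies $\tilde g*\varphi_d(x_0)-\tilde g(x_0)\sim c_{m,\alpha}L'\,\mathbb E|Z|^\beta d^{\beta/2}$ as $d\to0$. Apply Lemma 5.1 and (5) to $\tilde g$, then let $\lambda\uparrow\vartheta(b(\tilde g))$ and $\eta\downarrow0$. $\square$

The proof of Lemma 5.1 rests on the following correction of a truncated density.

**Lemma 5.3.** *Let $0\le b<A<B$, $\kappa=\frac2\pi\int_b^A\sqrt{A^2-x^2}\,dx$ and $Q=Q_{b,\kappa}$. Let $w_N$ be densities such that $w_N\le e^{-NQ+o(N)}$ on $\mathbb R$ and $w_N\ge e^{-NQ-o(N)}$ on $[-A,A]$, uniformly. For large $N$ there is a function $r_N$ with $|r_N|\le e^{-cN}$ such that*
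$$\mu_N=(1+r_N)\,w_N\mathbf 1_{[-B,B]}$$
*has the same moments of orders $0,\dots,N$ as $w_N$. Moreover, $\|\mu_N-w_N\|_1\le2e^{-cN}$.*

*Proof.* Let $x=A\cosh\xi\ge B$, with $\xi>0$. In the complement of $[-A,A]$ in the Riemann sphere, the Green function with pole at infinity takes the value $\xi$ at $x$. The harmonic measure seen from $x$ has density
$$\omega_x(y)=\frac{A\sinh\xi}{\pi(x-y)\sqrt{A^2-y^2}},\qquad|y|<A.$$
For a nonzero polynomial $p$ of degree at most $N$, subharmonicity gives $\log|p(x)|\le N\xi+\int\log|p|\,\omega_x$. By the convexity of $Q$, an integration by parts and (4),
$$Q(x)-\int Q\,\omega_x\ \ge\ \frac{A\sinh\xi}\pi\int_{-A}^A\frac{Q(A)-Q(y)}{(A-y)\sqrt{A^2-y^2}}\,dy=\frac{\sinh\xi}\pi\int_{-A}^A\frac{Q'(y)(y+A)}{\sqrt{A^2-y^2}}\,dy=\sinh\xi .$$
Put $f=|p|e^{-NQ}$. The functions $\omega_x$, $x\ge B$, are bounded in $L^{3/2}$. The inequalities of Jensen and Hölder therefore yield
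$$f(x)\le e^{-N(\sinh\xi-\xi)}\Big(\int f^{1/3}\omega_x\Big)^3\le Ce^{-N(\sinh\xi-\xi)}\int_{-A}^Af .$$
The same bound holds for $f(-x)$. Integrating over $x\ge B$ and using the hypotheses on $w_N$, we find
$$\int_{|x|>B}|p|\,w_N\le e^{-cN}\int_{-B}^B|p|\,w_N .$$
So the linear form $p\mapsto\int_{|x|>B}p\,w_N$ has norm at most $e^{-cN}$ on the polynomials of degree at most $N$, viewed as a subspace of $L^1([-B,B],w_N)$. By the Hahn–Banach theorem, it is represented by a function $r_N$ with $|r_N|\le e^{-cN}$. This is the claim about moments. The choice $p=1$ gives the $L^1$ bound. $\square$

### Proof of Lemma 5.1

We recall a standard bound (compare [2, 16]). Let $w$ be a density with mean $\bar x$ and variance $V$. Let $\mu$ be a density with $|\mu-w|\le w$ and with the same first $N$ moments. Then
$$\chi^2(\mu*\varphi_s,\,w*\varphi_s)\le e^{V/(2s)}\sum_{j>N}\frac1{j!\,s^j}\Big(\int|x-\bar x|^jw\Big)^2.\tag{6}$$
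Indeed, we may assume $\bar x=0$, and then $w*\varphi_s\ge e^{-V/(2s)}\varphi_s$ by Jensen's inequality. It remains to expand $\int\varphi_s(y-x)\varphi_s(y-x')\varphi_s(y)^{-1}dy=e^{xx'/s}$ in powers of $xx'$ and to integrate against $\mu-w$ in both variables.

Fix a small $\eta>0$ and let $N=\lceil(1+\eta)N_n\rceil$. By (2), $n(C\delta_n)^N\to0$ for every $C$. It thus suffices to bound the $\chi^2$ divergence for one observation by $(C\delta_n)^N$. We use the inequality $\mathbb E|Z|^j\le\sqrt{j!}$, and the fact that a common convolution does not increase $\chi^2$.

*Case (U).* Put $N'=(1+\eta)^2N$ and $d=(1-\eta)^2D(N')$. By (1), $\lambda\delta_n\le d\le\delta_n$ if $\eta$ is small and $n$ is large. Apply Lemma 5.3 with $b=0$, $A=\sqrt2$, $B=(1+\eta)\sqrt2$, $\kappa=1$ and $w_N=\varphi_{1/N}$. Symmetrize the result and dilate it by $\sqrt{Nd}$. We obtain an even density $\mu\le2\varphi_d$, supported in $|x|\le\sqrt{2N'd}$. It has the same first $N$ moments as $\varphi_d$, and
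$$\|\mu-\varphi_d\|_1\le2e^{-cN}=o(\delta_n).$$
Take $g_0=g$ and $g_1=g*\mu$. The approximation claim follows, and $[g_1]\le[g]$. By (6), the divergence is at most $C\sum_{j>N}(d/s_-)^j\le(C\delta_n)^N$.

It remains to check that $g_1\in\mathcal L_v$. Let $t_0=\sqrt{2N'/d}$. For $0<t\le t_0$, we have $\Lambda_\mu(t)\le\log2+dt^2/2$. For $t>t_0$, we have $\Lambda_\mu(t)\le\Lambda_\mu(t_0)+(t-t_0)\sqrt{2N'd}$. In both cases, with $u=\min(dt^2/2,N')$,
$$\Lambda_\mu(t)-\log2\le t\sqrt{2ud}-u\le(1-\eta)\big(tR(u)-u\big)\le(1-\eta)\psi(t).$$
Since $\Lambda_g(t)\le b(g)|t|=o(\psi(t))$, we get $\Lambda_g+\Lambda_\mu\le\psi$ for $|t|\ge t_1$, where $t_1$ does not depend on $n$.

Next, $\int(\cosh tx-1)\mu\le2(e^{dt^2/2}-1)\le e^{dt^2}-1$, so $\Lambda_\mu(t)\le dt^2$. As $\psi(t)\ge c|t|$, we have $\Lambda_g+\Lambda_\mu\le\theta\psi+dt^2\le\psi$ on $|t|\le t_1$ for large $n$.

*Case (B).* Let $b=b(g)<A<B<M$, take $\kappa$ as in Lemma 5.3, and put $d=\kappa/N$. Then $d/\delta_n\to2\kappa/(M^2(1+\eta))$. This limit lies in $(\lambda,1)$ if $A$ is close to $M$ and $\eta$ is small. Define
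$$\bar g=(1-e^{-\sqrt N})\,g+e^{-\sqrt N}(2b)^{-1}\mathbf 1_{[-b,b]},\qquad w=\bar g*\varphi_d .$$
We have $w\le(2\pi d)^{-1/2}e^{-NQ_{b,\kappa}}$. For the lower bound on $w(x)$ required in Lemma 5.3, integrate only over a subinterval of $[-b,b]$ of length $d$ that contains the point nearest to $x$. Let $\mu$ be the density given by that lemma.

Let $\rho_h=h^{-1}\rho(\cdot/h)$, where $\rho$ is a smooth density supported in $[-1,1]$ and $h=N^{-2/\alpha}$. Take $g_0=\rho_h*\bar g$ and $g_1=\rho_h*\mu$. Both are supported in $[-M,M]$ for large $n$. The norms $\|\bar g-g\|_1$ and $\|\mu-g*\varphi_d\|_1$ are $O(e^{-\sqrt N})$, while $\|\rho_h\|_\infty$ and $[\rho_h]$ grow polynomially in $N$. Hence $[g_i]\le[g]+o(1)<L$, and the two uniform errors are $O(h^\alpha)=o(\delta_n)$.

Finally, $\int|x-\bar x|^jw\le(4M)^j+(4d)^{j/2}\sqrt{j!}$, and $j!\ge(N/e)^j$ for $j>N$. So the right side of (6) is at most $(C/N)^N\le(C\delta_n)^N$. $\square$

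### Proof of Lemma 5.2

We begin with a stability property. Let $\Lambda_g\le\theta\psi$ with $\theta<1$, and let the densities $g_j$ tend to $g$ in $L^1$. Suppose either that $g_j\le(1+o(1))g$, or that all $g_j$ are supported in a fixed interval $[-B,B]$, with $B<M$ in case (B). Then $\Lambda_{g_j}\le\theta'\psi$ for some $\theta'<1$ and all large $j$. For bounded $t$, this holds because $\Lambda_{g_j}'\to\Lambda_g'$ locally uniformly and $\psi(t)\ge c|t|$. For large $|t|$, use $\Lambda_{g_j}\le\Lambda_g+o(1)$ or $\Lambda_{g_j}(t)\le B|t|$, respectively.

The dilation $g_r=r^{-1}g(\cdot/r)$ satisfies $[g_r]=r^{-1-\beta}[g]$. If $r<1$, convexity gives $\Lambda_{g_r}\le r\Lambda_g$. So a slight contraction of $g_\star$ is interior. This proves $K_1>0$, and $K_2>0$ if $m\le1$. By stability, an interior density stays interior when we mix in, with a small weight, a smooth density supported near $x_0$. For $m\ge2$ we can thus arrange $g''(x_0)\ne0$, and so $K_2>0$.

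(i) In case (B), take $\tilde g=g_r$ with $r>1$ close to $1$. In case (U), replace $g$ by $(1-\epsilon)g+\epsilon g_\star$ and contract it slightly, so that both constraints become strict. Then multiply by $\chi(\cdot/j)$ and normalize, where $0\le\chi\le1$ is smooth, compactly supported and equal to $1$ near $0$. By the Leibniz formula, the seminorm increases by at most $o(1)$ as $j\to\infty$. By stability, the result is interior for large $j$. Each step changes $g''(x_0)$ arbitrarily little.

(ii) By (i) and the mixing just described, there is an interior $g$ with $\vartheta(b(g))\ge\vartheta(a\vee|x_0|)-\eta$ that is positive on a compact interval $I$ centered at $x_0$. Take $L_1\in([g],L)$ close to $L$, and let $f(x)=c_{m,\alpha}L_1|x-x_0|^\beta$. Then $[f]=L_1$. For $m=1$, this uses $y^\alpha+z^\alpha\le2^{1-\alpha}(y+z)^\alpha$ for $y,z\ge0$. For small $r$, set
$$F=g^{(m)}(x_0)+f^{(m)}\ \text{ on }|x-x_0|\le r^2,\qquad F=g^{(m)}\ \text{ on }|x-x_0|\ge r.$$
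On the union of these sets, $F$ is $\alpha$-Hölder with constant $L_2=L_1(1+r^\alpha)(1-r)^{-\alpha}<L$. Extend it to $\mathbb R$ with the same constant by McShane's formula $F(x)=\inf_y\{F(y)+L_2|x-y|^\alpha\}$. Then $\|F-g^{(m)}\|_\infty=O(r^\alpha)$.

If $m=0$, let $\tilde g=F$. If $m=1$, let $\tilde g(x)=\int_{-\infty}^x(F-\epsilon_r\rho)$, where $\epsilon_r=\int(F-g')=O(r^{1+\alpha})$ and $\rho$ is a fixed smooth density with support in $I\setminus\{x_0\}$. In both cases, $\tilde g-g$ vanishes outside $I$ and tends to zero uniformly as $r\to0$, and $[\tilde g]\le L_1+o(1)$. After normalization, $\tilde g$ has the required properties, by stability. $\square$

### Proof of Theorem 3.1 and Proposition 3.2

Two elements of $S\times\mathcal F$ form a *close pair* if their values of $\mathbb EY^j$ differ by at most $2\tau_j$ for all $1\le j\le N_n$. We write such a pair as $(s+d,g_0)$, $(s,g_1)$ with $d\ge0$. We put $w=g_0*\varphi_d$, with $w=g_0$ if $d=0$. The next two lemmas, proved below, concern any sequence of close pairs indexed by $n$, or by a subsequence.

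**Lemma 5.4.** *We have $\|g_1-w\|_\infty=o(\delta_n^{\beta/2})$ and $\limsup d/\delta_n\le1$.*

**Lemma 5.5.** *In case (B), suppose that $d/\delta_n\to\lambda$. Let $y\in[-M,M]$ be such that $\int_{y-r}^{y+r}g_0\ge e^{-o(N_n)}$ for every fixed $r>0$. Then $\lambda\le\vartheta(|y|)$.*

Take for $t$ a large multiple of $\sqrt j$ in the inequality $\mathbb EY^{2j}\le(2j)!\,t^{-2j}e^{\psi(t)+s_+t^2/2}$. This gives $\mathbb EY^{2j}\le(Cj)^j$ on $S\times\mathcal F$. By Chebyshev's inequality, for large $n$ the true parameter lies outside $\hat\Theta_n$ with probability at most
$$N_nC^{N_n}e^{-2\sqrt{N_n\log n}}\le e^{-\sqrt{\log n}}.$$
This is negligible compared with every power of $\delta_n$, and both functionals are bounded. When the true parameter is in $\hat\Theta_n$, we have $|\hat T_n-T|\le\Delta_n(T)/2$, where $\Delta_n(T)$ is the supremum of the differences of $T$ over close pairs. So it suffices to show that
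$$\limsup d/\delta_n\le2K_1,\qquad\limsup|g_1(x_0)-g_0(x_0)|/\delta_n^\gamma\le2K_2\tag{7}$$
for every sequence of close pairs. By Lemma 5.4, we may replace $g_1(x_0)$ by $w(x_0)$. In case (U), (7) then follows from Lemma 5.4 and (3).

In case (B), start from a subsequence that realizes the upper limit under consideration. By the Arzelà–Ascoli theorem, we may assume that $g_0\to g\in\mathcal F$ in $C^m$, and also that $d/\delta_n\to\lambda$. One of the points $\pm b(g)$ is in the support of $g$, so Lemma 5.5 gives $\lambda\le\vartheta(b(g))\le\vartheta(a)$. This proves the first part of (7) and, by (3), the second part for $m\ge2$.

Let $m\le1$. We may suppose that $|w(x_0)-g_0(x_0)|\ge c\delta_n^{\beta/2}$. For fixed $r>0$,
$$|w(x_0)-g_0(x_0)|\le\sup_{|x-x_0|\le r}g_0(x)+Ce^{-r^2/(2d)},$$
so the supremum is at least $c\delta_n^{\beta/2}$. Since $g_0$ is uniformly Hölder, its mass on $[x_0-2r,x_0+2r]$ is at least a power of $1/N_n$. Lemma 5.5 gives $\lambda\le\vartheta(|x_0|)$. Thus $\lambda\le\vartheta(a\vee|x_0|)$, and (3) completes the proof of (7).

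If $s$ is known, replace $S$ by $\{s\}$ in the definition of the estimator. All close pairs then have $d=0$, and the first assertion of Lemma 5.4 gives Proposition 3.2. $\square$

### Proof of Lemma 5.4

*Moments.* Fix $\eta\in(0,1)$. Let $u\le(1-\eta)N_n$ attain the minimum that defines $D((1-\eta)N_n)$. Write $R=R(u)$ and $k=\lfloor u/2\rfloor-1$. By (1),
$$\delta_n\le\frac{R^2}{2u}\le\frac{\delta_n}{1-\eta}.\tag{8}$$
Since $R\ge c$, we have $u\to\infty$. Also $u=o(\log n)$.

For $R'>R$, choose $t>0$ with $\psi(t)+u\le R't$. Then $t\ge u/R'$, and Chernoff's bound gives $\mathbb P(|X|>x)\le2e^{-ux/R'}$ for $x\ge R'$. Therefore, on $\mathcal L_v$,
$$\mathbb P(|X|>x)\le2e^{-ux/R}\quad(x\ge R),\qquad\mathbb E|X|^j\le R^j(1+2j!/u^j)\le3R^j\quad(j\le u).\tag{9}$$

Let $Z'$ be standard Gaussian and independent of $Y$. Then $\mathbb E(Y+i\sqrt s\,Z')^j$ equals $\int x^jw$ under $(s+d,g_0)$, and $\int x^jg_1$ under $(s,g_1)$. By the binomial formula, these two numbers differ by at most $n^{-1/2+o(1)}(Cj)^{j/2}$. For $j\le u$, (8) and (2) give $(Cj/R^2)^{j/2}\le(C/\delta_n)^{u/2}\le n^{(1-\eta)/2+o(1)}$. So, for large $n$,
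$$\Big|\int x^j(w-g_1)\Big|\le n^{-\eta/3}R^j\qquad(j\le u).\tag{10}$$

*Uniform distance.* Let $f=w-g_1$, $l=2k+2$ and $\Omega=l/(e^2R)$. By (9) and (10), $\int x^l(w+g_1)\le7R^l$. Taylor's formula gives
$$|f^*(t)|\le n^{-\eta/3}e^{R|t|}+7(R|t|)^l/l!\le8e^{-l}\qquad(|t|\le\Omega).\tag{11}$$
Let $W$ be a Schwartz function such that $W^*$ is supported in $[-1,1]$ and equals $1$ near $0$. Put $W_\Omega=\Omega W(\Omega\,\cdot)$. The moments of $W$ of positive order vanish and $[f]\le2L$, so $\|f-f*W_\Omega\|_\infty\le C\Omega^{-\beta}$. By (11), $\|f*W_\Omega\|_\infty\le C\Omega e^{-l}$. Since $\Omega\le Cl$ and $\Omega\asymp(u/\delta_n)^{1/2}$, we conclude that
$$\|f\|_\infty\le C(\delta_n/u)^{\beta/2}=o(\delta_n^{\beta/2}).$$

*Comparison of polynomial norms.* For the second assertion, we may assume $d\ge c\delta_n$. By (9), $g_0$ gives mass at least $1/2$ to $[-R,R]$. Hence $w\ge ce^{-2R^2/d}\ge C^{-u}$ on this interval. For a real polynomial $p=\sum p_jx^j$ of degree at most $k+1$, put $\|p\|=\sum|p_j|R^j$. The absolute values of the coefficients of the Legendre polynomial of degree $j$ sum to at most $3^j$. Expanding $p(R\,\cdot)$ in this basis, we get
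$$\int p^2w\ge C^{-u}\|p\|^2.\tag{12}$$
By (10), $|\int p^2(w-g_1)|\le n^{-\eta/3}\|p\|^2$. Since $u=o(\log n)$, it follows that
$$\int p^2g_1=(1+o(1))\int p^2w,\qquad\text{uniformly over }\deg p\le k+1.\tag{13}$$

*Jacobi matrices.* For a density $f$, let $H_j(f)$ be the minimum of $\int p^2f$ over monic polynomials of degree $j$. We use the following classical facts on Gauss quadrature (see [15]). The $k\times k$ Jacobi matrix $J$ of $f$ is symmetric and tridiagonal, with off-diagonal entries $(H_j/H_{j-1})^{1/2}$ for $1\le j<k$. The $k$-point Gauss rule for $\int Ff$ equals $F(J)_{11}$. It is exact for polynomials of degree less than $2k$, and it is at most $\int Ff$ when $F^{(2k)}\ge0$.

If $\deg p\le j$, the Hermite expansion of $p$ gives $d\int p'^2\varphi_d(\cdot-y)\le j\int p^2\varphi_d(\cdot-y)$ for every $y$. Integrate against $g_0(y)\,dy$, and take for $p$ the monic minimizer for $w$. Since $p'/j$ is monic, we obtain $H_j(w)\ge jd\,H_{j-1}(w)$. By (13), the off-diagonal entries of the Jacobi matrix $J$ of $g_1$ are at least $\sqrt{jd'}$, with $d'=(1-o(1))d$.

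Write $J=J_1+J_0$, where $J_0$ is the diagonal part, and let $t>0$. Conjugation by $\mathrm{diag}((-1)^j)$ turns $-J$ into $J_1-J_0$. Hence
$$e^{\psi(t)}\ge\int\cosh(tx)\,g_1(x)\,dx\ge(\cosh tJ)_{11}=\tfrac12\big(e^{t(J_1+J_0)}\big)_{11}+\tfrac12\big(e^{t(J_1-J_0)}\big)_{11}.$$
The entries of $J_1$ are nonnegative. By the Lie product formula, $(e^{t(J_1+J_0)})_{11}$ is therefore a limit of nonnegative combinations of exponentials of linear forms in $J_0$. So it is a convex function of $J_0$, and
$$e^{\psi(t)}\ge(e^{tJ_1})_{11}\ge\big(e^{t\sqrt{d'}G}\big)_{11},$$
where $G$ is the Jacobi matrix of $\varphi_1$, with zero diagonal and off-diagonal entries $\sqrt j$.

The largest eigenvalue $z_k$ of $G$ is the largest zero of the $k$th Hermite polynomial for the weight $\varphi_1$, and $z_k\sim2\sqrt k$ [15]. Its Gauss weight is $\mathbb E\,\ell(Z)^2$, where $\ell$ is the Lagrange polynomial of this node. Since $\ell\ge1$ on $[z_k,\infty)$, the weight is at least $\mathbb P(Z>z_k)=e^{-2k+o(k)}$. Consequently,
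$$\psi(t)\ge(1-o(1))\,t\sqrt{2ud}-(1+o(1))\,u\qquad\text{for all }t>0,$$
and the $o(1)$ terms do not depend on $t$. By the definition of $R$, this gives $\sqrt{2ud}\le(1+o(1))R$. By (8), $\limsup d/\delta_n\le1/(1-\eta)$, and $\eta$ is arbitrary. $\square$

### Proof of Lemma 5.5

We may assume $\lambda>0$ and, by reflection, $y=b\ge0$. We keep the notation of the previous proof. Here $R=M$, $u=(1-\eta)N_n$ and
$$2kd\to\kappa:=(1-\eta)\lambda M^2/2.$$
We pass to subsequences freely.

*Step 1: limits.* Let $Q_n=-(2k)^{-1}\log w$. The function $w(x)e^{x^2/(2d)}$ is a Laplace transform, so $Q_n-x^2/(4kd)$ is concave. Moreover,
$$e^{-(|x|+M)^2/(2d)}\le\sqrt{2\pi d}\;w(x)\le1.$$
Thus $Q_n$ converges locally uniformly to a function $Q\ge0$ such that $Q-x^2/(2\kappa)$ is concave. The hypothesis on $g_0$ gives $Q(b)\le r^2/(2\kappa)$ for every $r>0$, so $Q(b)=0$.

As $g_1$ is supported in $[-M,M]$, (13) implies
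$$\int x^2p^2w\le(M^2+o(1))\int p^2w\qquad(\deg p\le k).\tag{14}$$
Let $P$ be the monic orthogonal polynomial of degree $k$ for $w$, and let $H=\int P^2w$. Its zeros are real and simple. If $P=(x-z)p$, then $z\int p^2w=\int xp^2w$, so $|z|\le M+o(1)$ by (14). Hence the empirical distribution of the zeros converges to a probability measure $\varpi$ on $[-M,M]$. By (12) and (10), $C^{-k}\le H\le\int x^{2k}w\le2M^{2k}$. So $(2k)^{-1}\log H$ converges to a finite limit $h_\infty$. Define
$$U(x)=\int\log|x-z|\,\varpi(dz)-h_\infty .$$

*Step 2: $U\le Q$ on $\mathbb R$.* For a compact interval $I$, Jensen's inequality gives $\int_I\log(P^2w/H)\le|I|\log(1/|I|)$. Divide by $2k$ and pass to the limit, using the continuity of $z\mapsto\int_I\log|x-z|\,dx$. We get $\int_IU\le\int_IQ$.

Now let $U(x)>-\infty$ and $z\ne x$. The average of $\log|\cdot-z|$ over $[x-r,x+r]$ is at least $\log|x-z|-C$, with an absolute constant $C$, and it tends to $\log|x-z|$ as $r\to0$. Fatou's lemma gives $U(x)\le Q(x)$.

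*Step 3: $U=Q$ on the support of $\varpi$.* Let $x_*$ be in this support. There are consecutive zeros $z<z'$ of $P$ that both tend to $x_*$. Put $f=P^2/((x-z)(x-z'))$. By orthogonality $\int fw=0$, and $f$ is negative only between $z$ and $z'$. Hence $\int|f|w=2\int_z^{z'}|f|w$. By the Cauchy–Schwarz inequality and (14),
$$H^2\le\int|f|w\,\int|x-z|\,|x-z'|\,P^2w\le CH\int|f|w.$$
So some $x_n\in[z,z']$ satisfies $|f(x_n)|\,w(x_n)\ge H/C$. The empirical distribution of the $2k-2$ zeros of $f$ also tends to $\varpi$. Truncating the logarithm from below shows that $\limsup(2k)^{-1}\log|f(x_n)|\le\int\log|x_*-\cdot|\,d\varpi$. Therefore $U(x_*)\ge Q(x_*)$.

*Step 4: shape of $U$.* The logarithmic potential of a compactly supported measure is continuous everywhere if its restriction to the support is finite and continuous [14, Theorem 3.1.3]. So $U$ is continuous. It is concave on each gap of the support, and it increases away from the convex hull of the support. Since $U=Q\ge0$ on the support, $U\ge0$ everywhere. By Step 2, $U(b)=0$.

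Near every point, $U-x^2/(2\kappa)$ lies below an affine function that touches it at that point. On the support, this follows from Steps 2 and 3 and the concavity of $Q-x^2/(2\kappa)$. Elsewhere, $U$ is itself locally concave. A continuous function with this property is concave. Hence $U-x^2/(2\kappa)$ is concave. In particular, $U$ is locally Lipschitz, and both of its one-sided derivatives vanish at the minimum point $b$.

*Step 5: conclusion.* Fix $A>M$ and put $\phi(x)=(x+\zeta)/\sqrt{A^2-x^2}$, where $\zeta\in(b,A)$ is chosen so that $\int_{-A}^{-b}\phi=0$. The function $\phi$ is increasing on $(-A,A)$ and changes sign at $-\zeta$. For $|z|<A$,
$$\mathrm{p.v.}\int_{-A}^A\frac{dx}{(x-z)\sqrt{A^2-x^2}}=0,\qquad\text{so}\qquad\mathrm{p.v.}\int_{-A}^A\frac{\phi(x)}{x-z}\,dx=\pi.$$
The distributional derivative of $\log|x-z|$ is $\mathrm{p.v.}\,(x-z)^{-1}$, and $\phi$ is smooth near $[-M,M]$. Integrating with respect to $\varpi$ therefore gives $\int_{-A}^AU'\phi=\pi$.

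Let $V=U-Q_{b,\kappa}$. It is nonnegative on $[-b,b]$ and concave on each of $(-\infty,-b]$ and $[b,\infty)$, and $V(b)=V'(b)=0$. We bound $\int V'\phi$ on three intervals.

- On $(b,A)$, we have $V'\le0<\phi$, so the integral is nonpositive.
- On $(-b,b)$, the integral equals $-V(-b)\phi(-b)-\int_{-b}^bV\phi'\le0$.
- On $(-A,-b)$, $V'$ is nonincreasing and $\int\phi=0$. So the integral equals $\int(V'-V'(-\zeta+))\,\phi\le0$.

By (4), it follows that
$$\pi=\int_{-A}^AU'\phi\le\int_{-A}^AQ_{b,\kappa}'\,\phi=\frac2\kappa\int_b^A\sqrt{A^2-x^2}\,dx.$$
Letting $A\downarrow M$ gives $(1-\eta)\lambda\le\vartheta(b)$, and $\eta$ is arbitrary. $\square$

### Proof of Theorem 4.3

*Upper bounds.* The class $\mathcal F'$ is contained in $\mathcal C_{2,1,L_1}\cap\mathcal L_v$ for some $L_1$. In case (U), the proof of Theorem 3.1 uses nothing more about the class. It gives the first two upper bounds, with $\hat\Theta_n$ defined from $\mathcal F'$.

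For a close pair, use (11) on $|t|\le\Omega$ and the bound on $\|\cdot\|_\circ$ on $|t|>\Omega$. Since $\delta_n^{-1/2}\le\Omega\le Cl$ for large $n$, Plancherel's formula gives $\|g_1-w\|_2+\|g_1''-w''\|_2=o(\delta_n)$. In $L^2$, we also have $w=g_0+\frac d2g_0''+O(d^2)$ and $w''=g_0''+O(d)$. Hence, uniformly over close pairs $(s,g)$, $(\tilde s,\tilde g)$ taken in either order,
$$\|g-\tilde g-\tfrac12(\tilde s-s)\,\tilde g''\|_2=o(\delta_n).$$
Fix a sequence in $S\times\mathcal F'$ whose moment vectors $(\mathbb EY^j)_{j\le N_n}$ are dense among those of the model. Let $(\tilde s,\tilde g)$ be its first element in $\hat\Theta_n$, and put
$$\hat g_n=\tilde g+\tfrac12(\tilde s-\hat\sigma_n^2)\,\tilde g'',$$
with $\hat g_n=0$ if $\hat\Theta_n$ is empty. This estimator is bounded in $L^2$. When the true parameter is in $\hat\Theta_n$,
$$\|\hat g_n-g\|_2\le\tfrac12|\hat\sigma_n^2-s|\,\|\tilde g''\|_2+o(\delta_n)\le\big(\tfrac14\sup\nolimits_{f\in\mathcal F'}\|f''\|_2+o(1)\big)\,\delta_n .$$

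*Lower bounds.* Call $g\in\mathcal F'$ *light* if $\Lambda_g\le\theta\psi$ for some $\theta<1$ and $\Lambda_g=o(\psi)$ at infinity. Convolution with a density does not increase $\|\cdot\|_\circ$. So the construction in case (U) of Lemma 5.1 applies to every light $g$, and it gives $g_1-g_0=\frac d2g''+o(\delta_n)$ both uniformly and in $L^2$. Inequality (5) holds in any Hilbert space. It thus suffices to show that the light densities are dense in $\mathcal F'$ for the Sobolev norm $H^3$.

Choose $p$ with $\max(1,\nu)<p<q$. Note that $q<2$, because $v$ vanishes at infinity. Let $\chi$ be the density of $\xi=\sum_{j\ge1}j^{-1/p}U_j$, where the $U_j$ are independent and uniform on $[-1,1]$. It is symmetric and unimodal. The product formulas for its Fourier and Laplace transforms give
$$|\chi^*(t)|\le2^{-\lfloor(|t|/2)^p\rfloor}\le2e^{-c|t|^p},\qquad\Lambda_\chi(t)\le\sum_j\min(|t|j^{-1/p},t^2j^{-2/p})\le C|t|^p\le C_1\psi(t).$$

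Let $g\in\mathcal F'$. After mixing with $g_\star$, we may assume $\|g\|_\circ<L$. Let $g_h$ be the density of $rX+h\xi$, where $X$ has density $g$, is independent of $\xi$, and $r=1-2C_1h^p$. Then $\Lambda_{g_h}\le(1-C_1h^p)\psi$ and $g_h^*(t)=g^*(rt)\chi^*(ht)$. Since $p>\nu$, the function $|\chi^*(ht)|\exp(a_2(1-r^\nu)|t|^\nu)$ is bounded uniformly in $t$ and in small $h$. A change of variables and dominated convergence give $\|g_h\|_\circ\to\|g\|_\circ$ as $h\to0$. Also $g_h\to g$ in $H^3$.

Fix a small $h$, and let $g_{h,\epsilon}$ be the density proportional to $g_h(x)\chi(\epsilon x)$. Its Fourier transform is proportional to $\int g_h^*(t-\epsilon t')\chi^*(t')\,dt'$. It tends to $g_h^*$ pointwise as $\epsilon\to0$. Splitting the integral at $|t'|=|t|/2$ shows that it is bounded by $Ce^{-c|t|^p}$, uniformly in small $\epsilon$. Hence $\|g_{h,\epsilon}-g_h\|_\circ\to0$.

Since $g_{h,\epsilon}\le(1+o(1))g_h$, the stability property in the proof of Lemma 5.2 gives $\Lambda_{g_{h,\epsilon}}\le\theta'\psi$ with $\theta'<1$. Finally, $g_h$ is bounded, so $|\Lambda_{g_{h,\epsilon}}(t)|\le C_\epsilon(1+|t|^p)=o(\psi(t))$. Thus $g_{h,\epsilon}$ is light for small $\epsilon$. $\square$

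## REFERENCES

[1] C. Butucea and C. Matias, Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli* **11** (2005) 309–340.

[2] T.T. Cai and M.G. Low, Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39** (2011) 1012–1041.

[3] D.L. Donoho, One-sided inference about functionals of a density. *Ann. Statist.* **16** (1988) 1390–1420.

[4] J. Fan, On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* **19** (1991) 1257–1272.

[5] T. Kim and B. Sen, *Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood*. arXiv:2603.27843 (2026).

[6] S. Kotekal, Variance estimation in compound decision theory under boundedness. *Adv. Neural Inf. Process. Syst.* **37** (2024).

[7] B.G. Lindsay, Moment matrices: applications in mixtures. *Ann. Statist.* **17** (1989) 722–740.

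[8] C. Matias, Semiparametric deconvolution with unknown noise variance. *ESAIM Probab. Stat.* **6** (2002) 271–292.

[9] A. Meister, Density estimation with normal measurement error with unknown variance. *Statist. Sinica* **16** (2006) 195–211.

[10] A. Meister, Deconvolving compactly supported densities. *Math. Methods Statist.* **16** (2007) 63–76.

[11] H.N. Mhaskar and E.B. Saff, Where does the sup norm of a weighted polynomial live? *Constr. Approx.* **1** (1985) 71–91.

[12] T. Nguyen, D. Le, N. Bariletto and N. Ho, *Local latent recovery in infinite Gaussian mixtures: sharp near-polynomial rates*. arXiv:2612.13478 (2026).

[13] M. Pensky and B. Vidakovic, Adaptive wavelet estimator for nonparametric density deconvolution. *Ann. Statist.* **27** (1999) 2033–2053.

[14] T. Ransford, *Potential theory in the complex plane*. Cambridge University Press, Cambridge (1995).

[15] G. Szegő, *Orthogonal polynomials*, 4th ed. American Mathematical Society, Providence (1975).

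[16] Y. Wu and P. Yang, Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48** (2020) 1981–2007.
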